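# A Short and Sharp Convergence Proof for Proximal ADM in Semi-Definite Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Ghanem (2016) state that their proximal Alternating Direction Method (ADM) for rank minimization converges to a KKT point whenever its multipliers are bounded. Their argument uses the Kurdyka-Łojasiewicz (KL) inequality. The statement can mean that all cluster points are KKT points, or that there is also only one cluster point. We prove the first reading in one paragraph, under the original hypotheses and without the KL inequality. We show that the second reading is false, even for a convex semi-algebraic loss: in a $6\times6$ instance, the multipliers are bounded and the cluster points fill a circle. We recover a single limit under additional hypotheses, for example when the loss is semi-algebraic and the complementarity error is eventually non-increasing.

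**Keywords:** Rank Minimization, MPEC, Proximal ADM, Convergence Analysis, Counterexample

## 1 Introduction

This paper concerns the following biconvex reformulation of rank regularized semi-definite optimization:

$$\min_{0\preceq X\preceq\kappa I,\ 0\preceq V\preceq I}\ g(\mathcal A(X)-b)+\lambda\,\mathrm{tr}(I-V),\quad s.t.\ \langle V,X\rangle=0. \tag{1}$$

Here $X,V$ are symmetric $n\times n$ matrices, $\lambda,\kappa>0$, $\mathcal A$ is linear, and $g$ is proper, lower semi-continuous (lsc) and convex. Theorem 1 of (Yuan and Ghanem 2016) asserts that Algorithm 1 below converges to a first-order KKT point of Eq (1) if its multipliers are bounded.

**Challenges and Contributions:** We address three questions.

**(a)** What do bounded multipliers give? Theorem 1 shows that the multipliers converge and the iterates converge to the set of KKT points. The proof needs one descent inequality.

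**(b)** When is there a single limit? Theorem 2 gives two sufficient conditions.

**(c)** Can such conditions be dropped? Theorem 3 shows that they cannot, even for semi-algebraic $g$. We therefore refute the single-limit reading of the original theorem instead of proving it. Most of our pages go to this counterexample, on which Theorems 1 and 2 do not depend.

**Organization and Notations:** Section 2 recalls the algorithm and earlier work. Section 3 proves convergence, Section 4 gives the counterexample, and Section 5 concludes. The supplementary material at the end proves the two lemmas of Section 4. Norms are Euclidean or Frobenius, $\iota$ is an indicator function, and $\Delta y^k=y^{k+1}-y^k$. We write $a\asymp b$ or $a=\Theta(b)$ if $a/b$ lies between two positive constants.

## 2 Preliminaries and Related Work

### 2.1 Preliminaries

Define

$$F(X)=g(\mathcal A(X)-b)+\iota_{\{0\preceq X\preceq\kappa I\}},\qquad G(V)=\lambda\,\mathrm{tr}(I-V)+\iota_{\{0\preceq V\preceq I\}},$$

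$$\mathcal L(X,V,\pi)=F(X)+G(V)+\pi\langle V,X\rangle+\tfrac\alpha2\langle V,X\rangle^2.$$

The algorithm is defined only if $F\not\equiv+\infty$. In that case $F$ has a finite minimum, since it is lsc with bounded domain.

**Algorithm 1** (Yuan and Ghanem 2016). Fix $\alpha,\mu>0$. Start from $X^0=0$, $V^0=I$, $\pi^0=0$, and repeat:

- (S.1) $X^{k+1}=\arg\min_X\ \mathcal L(X,V^k,\pi^k)+\frac\mu2\|X-X^k\|^2$.
- (S.2) $V^{k+1}=\arg\min_V\ \mathcal L(X^{k+1},V,\pi^k)+\frac12\|V-V^k\|_E^2$.
- (S.3) $\pi^{k+1}=\pi^k+\alpha\langle V^{k+1},X^{k+1}\rangle$.

Here $L_k=\mu+\alpha\|X^{k+1}\|^2$ and $\|W\|_E^2=L_k\|W\|^2-\alpha\langle W,X^{k+1}\rangle^2\ge\mu\|W\|^2$.

With $p_k=\pi^k+\alpha\langle V^k,X^{k+1}\rangle$, the optimality conditions of (S.1) and (S.2) are

$$-p_kV^k-\mu\Delta X^k\in\partial F(X^{k+1}),\qquad -p_kX^{k+1}-L_k\Delta V^k\in\partial G(V^{k+1}). \tag{2}$$

A *KKT point* of Eq (1) is a triple $(X,V,\pi)$ with

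$$-\pi V\in\partial F(X),\qquad-\pi X\in\partial G(V),\qquad\langle V,X\rangle=0. \tag{3}$$

We abbreviate

$$Z^k=(X^k,V^k,\pi^k),\quad \ell_k=\mathcal L(Z^k),\quad e_k=\langle V^k,X^k\rangle,\quad d_k^2=\|\Delta X^k\|^2+\|\Delta V^k\|^2.$$

### 2.2 Related Work

Three lines of work are relevant.

**(a) Cluster point analysis.** The closest precedent for Theorem 1 is Theorem 1 of (Yuan and Ghanem 2018), which follows (Wen et al. 2012). For a related ADM, it shows that cluster points are KKT points if the multipliers are bounded and have square-summable increments. We use the same standard scheme. Here the second hypothesis follows from the monotonicity of the multiplier, a property already observed in (Yuan and Ghanem 2016).

**(b) KL analysis.** The KL inequality gives finite length for descent methods (Attouch et al. 2010; Bolte, Sabach, and Teboulle 2014). Yuan and Ghanem (2016) invoke it and defer their proof to a supplement, which we have not seen. Our summation over dyadic blocks adapts a device used for perturbed gradient flows (Huang and Takáč 2001; Chill and Jendoubi 2003).

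**(c) Counterexamples.** Smooth gradient trajectories can accumulate on a circle (Palis and de Melo 1982). Non-convergent iterates have been constructed for convex block descent (Bolte and Pauwels 2022), variable smoothing (Tao 2026), and mini-batch methods with semi-algebraic data (Kong 2026). Our example uses the classical holonomy of the Hopf fibration, known as the geometric phase (Berry 1984; Simon 1983). We know of no earlier counterexample for Algorithm 1.

## 3 Proposed Convergence Analysis

### 3.1 Convergence to the KKT Set

**Theorem 1. Convergence of Algorithm 1.** *Suppose that $(\pi^k)$ is bounded. Then $\pi^k$ converges, $\sum e_k<\infty$, $\sum d_k^2<\infty$, and every cluster point of the bounded sequence $(Z^k)$ is a KKT point. Consequently, the distance from $Z^k$ to the KKT set tends to zero.*

*Proof.* Since $X^k,V^k\succeq0$, we have $e_k\ge0$. Hence $\pi^k=\alpha(e_1+\dots+e_k)$ increases to a finite limit $\pi^*$, and both $\sum e_k$ and $\sum e_k^2$ are finite. Comparing the minimizers in (S.1) and (S.2) with the previous iterates, and then applying (S.3), gives

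$$\ell_{k+1}+\tfrac\mu2d_k^2\le\ell_k+\alpha e_{k+1}^2\qquad(k\ge1). \tag{4}$$

As $\ell_1<\infty$ and $\ell_k\ge\min F$, summing yields $\sum d_k^2<\infty$. Thus $d_k\to0$ and $p_k=\pi^k+\alpha e_k+O(d_k)\to\pi^*$. The $L_k$ are bounded, and the subdifferential of a proper lsc convex function has a closed graph. So along any convergent subsequence of $(Z^{k+1})$, Eq (2) and $e_{k+1}\to0$ give Eq (3) in the limit. The last claim follows by compactness. □

### 3.2 Convergence to a Single Point

We use the Łojasiewicz inequality in the following form (Bolte et al. 2007; Attouch et al. 2010). Let $\phi$ be proper, lsc and semi-algebraic, with limiting subdifferential $\partial\phi$, and let $0\in\partial\phi(\bar z)$. Then there are $C,\eta>0$ and $t\in(\frac12,1]$ such that

$$\phi(z)-\phi(\bar z)\le C\,\mathrm{dist}(0,\partial\phi(z))^{2t}$$

whenever $\|z-\bar z\|<\eta$ and $0<\phi(z)-\phi(\bar z)<\eta$.

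**Theorem 2.** *Suppose that $(\pi^k)$ is bounded. Then $Z^k$ converges to a single KKT point in each of the following cases:*

*(a) some cluster point is isolated in the KKT set;*

*(b) $g$ is semi-algebraic, and $e_k\le\gamma_k$ for a non-increasing summable sequence $(\gamma_k)$.*

*Proof.* (a) Otherwise, since the steps tend to zero, every small sphere around the isolated point would contain a cluster point. This contradicts Theorem 1.

(b) By Eq (4), $\ell_k$ has a limit $\ell_*$. The subgradients in Eq (2) are bounded, so $F(X^k)\le F(\bar X)+O(\|X^k-\bar X\|)$ for every cluster point $\bar X$. With lower semi-continuity, this shows that $\mathcal L=\ell_*$ on the cluster set. Eq (2) also gives $\mathrm{dist}(0,\partial\mathcal L(Z^{k+1}))=O(d_k+e_{k+1})$. Cover the compact cluster set by finitely many Łojasiewicz neighborhoods. For some $t\in(\frac12,1]$ and all large $k$, we obtain

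$$\ell_{k+1}-\ell_*\le C(d_k^2+e_{k+1}^2)^t.$$

Let $T_m=\sum_{k\ge m}(d_k^2+e_{k+1}^2)$ and $\Gamma_m=\sum_{k\ge m}\gamma_k^2$. Some $k\in[m,2m)$ has $d_k^2+e_{k+1}^2\le T_m/m$. Summing Eq (4) from $k+1$ onward gives, for large $m$,

$$T_{2m}\le T_{k+1}\le C'\big((T_m/m)^t+\Gamma_m\big).$$

Put $a_i=(2^iT_{2^i})^{1/2}$ and $b_i=(2^i\Gamma_{2^i})^{1/2}$. Since $a_i^t\le1+a_i$, for large $i$ we have

$$a_{i+1}\le C''\big(2^{-i(t-1/2)}a_i^t+b_i\big)\le\tfrac12a_i+C''\big(2^{-i(t-1/2)}+b_i\big).$$

By monotonicity and Cauchy condensation,

$$\sum_ib_i\le\sum_i\sum_{j\ge i}2^{(i+j)/2}\gamma_{2^j}\le4\sum_j2^j\gamma_{2^j}<\infty.$$

Hence $\sum a_i<\infty$. Cauchy-Schwarz gives $\sum_{2^i\le k<2^{i+1}}d_k\le a_i$, so $\sum d_k<\infty$. □

### 3.3 Discussions

Eq (4) allows the Lagrangian to rise by $\alpha e_{k+1}^2$, so the KL theory of descent methods does not apply directly. Two cases should be distinguished. **(i)** If $e_k$ is eventually non-increasing, then $\gamma_k=\sup_{j\ge k}e_j$ is summable, and Theorem 2(b) applies to every semi-algebraic $g$. **(ii)** If $e_k$ comes in widely separated bursts, the multiplier can lift the iterate over a barrier infinitely often. The next section realizes this possibility.

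## 4 A Counterexample

**Theorem 3.** *Let $n=6$, $\alpha=1$, $\lambda=\mu=\frac1{12}$, $\kappa=3$, $\mathcal A=\mathrm{vec}$ and $b=0$. There is a proper lsc convex semi-algebraic $g$ for which Algorithm 1, from its prescribed initial point, has bounded multipliers while the cluster set of $(X^k)$ is a circle.*

A block of $X^k$ will encode a unit vector $(z_1,z_2)\in\mathbb C^2$. The ratio $z_2/z_1$ runs downhill around the origin. Once per lap it enters a thin *lock*, where the growing multiplier lifts it back up. A lap at radius $\rho$ lowers both $\log\rho$ and $\arg z_1$ by $\Theta(\rho^2)$, so $\arg z_1$ diverges as $\rho\to0$.

### 4.1 Setup

Let $\delta>0$ be sufficiently small. Implicit constants are independent of $\delta$ and $k$, and $o(1)$ refers to $\delta\to0$, uniformly in $k$. Since $\pi$ denotes the multiplier, we write $\tau=6.28\ldots$ for a full turn.

**Planar functions.** Let $\chi(s)=10s^3-15s^4+6s^5$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. It is $C^2$, and $\chi'>0$ on $(0,1)$. For $\zeta=re^{i\psi}$ with $0<r<\frac12$ and $0\le\psi<\tau$, put

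$$s=r^{-9}\sin\psi,\qquad \beta(s)=2\chi(s)-\chi(s-2)-\chi(s-3),$$

$$S(\psi)=\sin(\tau/8-\psi/4),\qquad J(\psi)=S(\psi)-S(\psi+\tau).$$

The lock is the set $\{\mathrm{Re}\,\zeta>0,\ 0\le s\le4\}$. Define

$$\begin{aligned}
&H=r^{60}\big(r^2+S(\psi)\big),&&c=0&&\text{outside the lock},\\
&H=r^{60}\big(r^2+S(\psi+\tau)+J(\psi)\chi(s-2)\big),&&c=r^{55}\beta(s)&&\text{in the lock},
\end{aligned}$$

and $H(0)=c(0)=0$. Finally set

$$f=H+(r^2-\delta^2-\tfrac14)c,\qquad D=r^2-\delta^2-\tfrac14+\pi,\qquad \Phi=f+\pi c=H+Dc.$$

The formulas match to second order at $s=0$ and $s=4$. In the lock, $\nabla s=O(r^{-10})$ and $\nabla^2s=O(r^{-11})$. Hence $f$ and $c\ge0$ are $C^2$, and

$$f,\ c\text{ and their derivatives of order at most two are }O(r^{35}). \tag{5}$$

Both functions are semi-algebraic, because $e^{i\psi/4}$ is a branch of $(\zeta/r)^{1/4}$.

**The loss.** Identify $\mathbb R^4$ with $\mathbb C^2$ by pairing consecutive coordinates. For $z\in\mathbb C^2$ and symmetric $Y\in\mathbb R^{4\times4}$, let

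$$\zeta(z)=\frac{z_2}{z_1},\qquad\zeta(Y)=\frac{Y_{13}+Y_{24}+i(Y_{14}-Y_{23})}{Y_{11}+Y_{22}}.$$

Then $\zeta(zz^T)=\zeta(z)$, where outer and inner products are real. Through $\zeta$, we regard $f$ and $c$ as functions of $z$ or of $Y$. Put

$$\Omega=\{Y\succeq0:\ \mathrm{tr}\,Y=1,\ Y_{11}+Y_{22}\ge\tfrac12,\ |\zeta(Y)|\le4\delta\},\qquad\omega(Y)=\frac{\|Y\|^2-1}{200}.$$

The set $\Omega$ is compact and convex. By Eq (5), $f+\omega$ and $c+\omega$ are convex and $\frac1{50}$-Lipschitz on it.

Choose a unit vector $u^1$ such that $\zeta(u^1)$ has positive real part, $r=\delta$ and $s=5$. Let $Y^1=u^1(u^1)^T$. For block diagonal $X=\mathrm{diag}(Y,x,q)$ satisfying

$$Y\in\Omega,\qquad x\ge c(Y)+\omega(Y),\qquad\|Y-Y^1\|\le q-\tfrac12,$$

define $g(X)=f(Y)+\omega(Y)-\frac54q$. Set $g=+\infty$ at all other matrices. This function is proper, lsc, convex and semi-algebraic. Evaluating its proximal map is a convex program of fixed dimension, though we claim no closed form for it.

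### 4.2 Behavior of the Iterates

The first lemma reduces Algorithm 1 to a planar recursion. Given $z^k\in\mathbb C^2$, write $\zeta(z^k)=r_ke^{i\psi_k}$ and $\theta_k=\arg z_1^k$, with angles continued along the sequence. We omit the index $k$ when it is clear.

**Lemma 1.** *There are vectors $z^k$, $k\ge2$, with the following properties. Initially $z^2=u^1+O(\delta^{34})$ and $\pi^2=\frac14+O(\delta^{34})$. For as long as $0<r_k\le2\delta$ and $\pi^k\le\frac12$, we have $X^k=\mathrm{diag}(z^k(z^k)^T,0,3)+O(r^{34})$ and, for some $\nu_k\asymp r^{58}$,*

$$\begin{aligned}
\Delta\psi&=-\nu r^{-60}\partial_\psi\Phi+O(\nu r^9),&\Delta\log r&=-\nu r^{-59}\partial_r\Phi+O(\nu r^9),\\
\Delta\pi&=c+O(\nu r^9),&\Delta\theta&=-\tfrac{r^2}{1+r^2}\Delta\psi+O(\nu r^9).
\end{aligned} \tag{6}$$

*Proof.* See Supplement A. □

Call an index *ready* if the conditions of Lemma 1 have held up to it and

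$$\mathrm{Re}\,\zeta>0,\qquad4<s\le6,\qquad|D|\le3r^5,\qquad r\le\tfrac32\delta.$$

**Lemma 2.** *A ready index with radius $\rho$ is followed by another at which $\log r$ and $\theta$ have each decreased by $\Theta(\rho^2)$. In between, $0<r\le(1+o(1))\rho$ and $\pi\le\frac12$.*

*Proof.* See Supplement B. □

*Proof of Theorem 3.* Index $2$ is ready. Lemma 2 therefore gives $\pi^k\le\frac12$ for all $k$, and infinitely many ready indices whose radii satisfy

$$\log\rho_{j+1}=\log\rho_j-\Theta(\rho_j^2).$$

This recursion forces $\rho_j\to0$, and hence $\sum\rho_j^2=\infty$. So $r_k\to0$, and $\theta_k\to-\infty$ along these indices. Since $\Delta\theta_k\to0$, every angle is a cluster value of $\theta_k$ modulo $\tau$. The cluster set of $(X^k)$ is thus the circle

$$\{\mathrm{diag}(uu^T,0,3):\ u=(\cos\theta,\sin\theta,0,0)^T,\ \theta\in\mathbb R\}.\qquad\square$$

## 5 Conclusions

With bounded multipliers, convergence of proximal ADM to the KKT set follows from monotonicity of the multiplier and one descent inequality. A single limit requires a further hypothesis, and semi-algebraicity alone does not suffice. Our example does not decide whether a single limit always exists for the particular losses used in sensor network localization.

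## References

Attouch, H.; Bolte, J.; Redont, P.; and Soubeyran, A. 2010. Proximal alternating minimization and projection methods for nonconvex problems. *Math. Oper. Res.* 35(2):438–457.

Berry, M. V. 1984. Quantal phase factors accompanying adiabatic changes. *Proc. R. Soc. Lond. A* 392:45–57.

Bolte, J.; Daniilidis, A.; Lewis, A.; and Shiota, M. 2007. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18(2):556–572.

Bolte, J., and Pauwels, E. 2022. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195. arXiv:2001.07999.

Bolte, J.; Sabach, S.; and Teboulle, M. 2014. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146:459–494.

Chill, R., and Jendoubi, M. A. 2003. Convergence to steady states in asymptotically autonomous semilinear evolution equations. *Nonlinear Anal.* 53:1017–1039.

Huang, S.-Z., and Takáč, P. 2001. Convergence in gradient-like systems which are asymptotically autonomous and analytic. *Nonlinear Anal.* 46:675–698.

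Kong, W. 2026. A mini-batch counterexample to last-iterate convergence in definable optimization. arXiv:2608.19074.

Palis, J., and de Melo, W. 1982. *Geometric Theory of Dynamical Systems.* Springer.

Simon, B. 1983. Holonomy, the quantum adiabatic theorem, and Berry's phase. *Phys. Rev. Lett.* 51:2167–2170.

Tao, M. 2026. Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods. arXiv:2608.20859.

Wen, Z.; Yang, C.; Liu, X.; and Marchesini, S. 2012. Alternating direction methods for classical and ptychographic phase retrieval. *Inverse Problems* 28:115010.

Yuan, G., and Ghanem, B. 2016. A proximal alternating direction method for semi-definite rank minimization. In *AAAI*.

Yuan, G., and Ghanem, B. 2018. $\ell_0$TV: A sparse optimization method for impulse noise image restoration. arXiv:1802.09879.

## Supplementary Material

### A Proof of Lemma 1

By Eq (2), $V^{k+1}$ is obtained by clipping to $[0,1]$ the eigenvalues of

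$$V^k+(\lambda I-p_kX^{k+1})/L_k. \tag{7}$$

**(a) First iteration.** Up to a constant, the first $X$-objective is

$$f+\omega-\tfrac54q+\tfrac12(1+x+q)^2+\tfrac1{24}\|X\|^2.$$

It increases in $x\ge0$, has $q$-derivative at least $\frac14$, and is $(\frac1{50}+\frac1{12})$-Lipschitz in $Y$. The constraint $\|Y-Y^1\|\le q-\frac12$ therefore forces $X^1=\mathrm{diag}(Y^1,0,\frac12)$. Then $p_0=\frac32$ and $L_0=\frac43$, which give $V^1=\mathrm{diag}(I-Y^1,1,\frac12)$ and $\pi^1=\frac14$.

We show by induction that there are unit vectors $u^k,v^k$ with

$$X^k=\mathrm{diag}(u^k(u^k)^T,c(u^k),q_k),\quad V^k=\mathrm{diag}(I-v^k(v^k)^T,1,w_k),\quad\|u^k-v^k\|\le|\zeta(u^k)|^{34}. \tag{8}$$

Here $(q_1,w_1)=(\frac12,\frac12)$, and $(q_k,w_k)=(3,0)$ for $k\ge2$. This holds for $k=1$ with $v^1=u^1$. For the induction step, write $r=|\zeta(u^k)|$, $v=v^k$ and $w=w_k$. Assume $0<r\le3\delta$ and $\frac14\le\pi^k\le\frac12$.

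**(b) The $X$-subproblem has a rank-one first block.** Let

$$\phi(q)=-\tfrac54q+\pi^kwq+\tfrac12w^2q^2+\tfrac\mu2(q-q_k)^2.$$

For both values of $(q_k,w_k)$, we have $\phi'\le-\frac16$ on $q\le3$. For $Y\in\Omega$, put $m=1-v^TYv\ge0$. Since $\|Y\|^2\ge(1-m)^2$, we have $\omega+\pi^km\ge0$. Dropping the constant $G(V^k)$, the objective of (S.1) is therefore at least

$$f(Y)+\phi(q)+\tfrac\mu2\big(\|Y-u^k(u^k)^T\|^2+(x-c(u^k))^2\big).$$

At the feasible point $\hat X=\mathrm{diag}(u^k(u^k)^T,c(u^k),3)$, the objective equals $\phi(3)+O(\delta^{35})$. Hence

$$X^{k+1}=\mathrm{diag}(Y,x,q)=\hat X+O(\delta^{17}).$$

In particular, the last two constraints of $\Omega$ and the constraint on $\|Y-Y^1\|$ are inactive, and $p:=p_k\in[\frac14,2]$. The $q$-derivative of the objective is at most $-\frac16+o(1)$, so $q=3$.

Let $1-\epsilon$ be the top eigenvalue of $Y$, with unit eigenvector $u=v+o(1)$. Write $Y=(1-\epsilon)uu^T+Y'$, where $Y'\succeq0$, $Y'u=0$ and $\mathrm{tr}\,Y'=\epsilon$. Then $W=uu^T-Y$ satisfies $\|W\|\le2\epsilon$ and $v^TWv=(1-o(1))\epsilon$.

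Moving $Y$ along $W$ while raising $x$ at rate $\epsilon/25$ is feasible. The derivative of the objective in this direction is at most

$$\epsilon\big(\tfrac{1+p}{25}-p+o(1)\big),$$

which is negative unless $\epsilon=0$. So $Y=uu^T$. The $x$-derivative is $p+o(1)>0$, so $x=c(u)$. Set $u^{k+1}=u$.

**(c) Motion of $u$.** The matrices $\mathrm{diag}(yy^T,c(y),3)$ are feasible for unit vectors $y$ near $u$. Since $f,c$ are homogeneous of degree zero, stationarity on the sphere reads

$$\nabla f(u)+\tilde p\,\nabla c(u)=2(I-uu^T)\big(p\langle u,v\rangle v+\mu\langle u,u^k\rangle u^k\big),$$

where $\tilde p=p+\mu(c(u)-c(u^k))$. Consequently,

$$\nabla f(u)+\tilde p\,\nabla c(u)+2p(u-v)+2\mu(u-u^k)=O(\|u-v\|^2+\|u-u^k\|^2). \tag{9}$$

Let $\eta=\|u-v\|=o(1)$. By Eq (5), the gradient terms are $O((r+\eta)^{35})$. Eqs (8) and (9) thus give

$$(p+\mu)\eta\le\mu r^{34}+o(r^{34}+\eta),$$

so $\eta\le(\frac14+o(1))r^{34}$. In particular, $|\zeta(u)|=(1+o(1))r$.

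**(d) The $V$-subproblem.** We have $L:=L_k=\frac{121}{12}+O(r^{70})$. The first block of Eq (7) is

$$(1+\lambda/L)I-(Lvv^T+puu^T)/L.$$

One eigenvalue equals $(\lambda-p+o(1))/L<0$, and the others exceed $1$. The block is therefore clipped to $I-v^{k+1}(v^{k+1})^T$, where $v^{k+1}$ is the top eigenvector of $Lvv^T+puu^T$. This vector lies on the short arc from $v$ to $u$, and

$$(L+p)(v^{k+1}-v)=p(u-v)+O(\eta^2). \tag{10}$$

The fifth diagonal entry is clipped to $1$. The last is clipped to $0$, since it equals $\frac12-\frac{62}{121}+o(1)$ for $k=1$ and $(\lambda-3p)/L$ afterwards. Finally, $\|u-v^{k+1}\|\le\eta\le|\zeta(u)|^{34}$. This proves Eq (8) at $k+1$.

**(e) The planar recursion.** For $k\ge2$, set

$$M_k=\tfrac{121}{12}+\pi^k+\mu,\qquad z^k=v^k+\tfrac{\mu}{M_k}(u^k-v^k).$$

Then $z^k=u^k+O(r^{34})$ and $r_k=(1+o(1))r$. The conditions of the lemma therefore sustain the induction. The claims on $z^2$, $\pi^2$ and $X^k$ follow from (b)–(d).

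For $k\ge2$, both $p$ and $\tilde p$ equal $\pi^k+O(r^{35})$, and

$$\Delta\pi=c(u)+1-\langle u,v^{k+1}\rangle^2=c(z^k)+O(r^{68}).$$

Substituting Eq (10) into Eq (9) gives

$$2(M_k-\mu)\Delta v+2\mu\Delta u=-\nabla_z\Phi(z^k,\pi^k)+O(r^{68}).$$

Since $\Delta M=O(r^{35})$, it follows that

$$\Delta z=-\nabla_z\Phi/(2M_k)+O(r^{68}).$$

The real Jacobian $P$ of $z\mapsto z_2/z_1$ satisfies $PP^T=\|z\|^2|z_1|^{-4}I$. Hence $\Delta\zeta=-h\nabla_\zeta\Phi+O(r^{68})$ with $h\asymp1$. Put $\nu=hr_k^{58}$. The real and imaginary parts of $\Delta\log\zeta=\Delta\zeta/\zeta+O(r^{68})$ give the first line of Eq (6).

Finally, $\Phi$ is invariant under $z\mapsto e^{it}z$, so $\langle iz,\Delta z\rangle=O(r^{68})$. On the other hand,

$$\langle iz,\Delta z\rangle=|z_1|^2\Delta\theta+|z_2|^2(\Delta\theta+\Delta\psi)+O(\|\Delta z\|^2).$$

Together these give the formula for $\Delta\theta$. □

### B Proof of Lemma 2

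We say that step $k$ takes *time* $\nu_k$, and we measure rates in this time. The bounds below hold for each initial segment of the lap. They keep $0<r\le2\delta$ and $\pi=\frac14+O(\delta^2)$, so Lemma 1 applies at each successive step.

**(a) Outside the lock.** Take the initial angle to be $\psi=O(\rho^9)$, and let $a=\frac14\cos(\tau/8-\psi/4)\in[\frac16,\frac14]$. Eq (6) becomes

$$\Delta\psi=\nu(a+O(r^9)),\qquad\Delta\log r=-\nu(60S+62r^2+O(r^9)),\qquad\Delta\pi=O(\nu r^9).$$

In the first quadrant $\psi$ increases and $r$ decreases, so $s$ stays above $4$. The iterate thus remains outside the lock until $\psi$ first reaches or passes $\tau$. This takes time $\Theta(1)$.

Consider

$$Q=\log r+960\log\cos(\tau/8-\psi/4).$$

The second term has derivative $60S/a$, so $\Delta Q=-\nu(62r^2+O(r^9))<0$. That term is bounded on $[0,\tau]$ and attains its minimum at both endpoints. This first gives $r\le(1+o(1))\rho$. The total decrease of $Q$ is then $O(\rho^2)$, so $r\asymp\rho$, and the decrease is in fact $\Theta(\rho^2)$.

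The initial and final values of the second term differ by $O(\rho^9)$. Hence $\log r$ decreases by $\Theta(\rho^2)$. By Eq (6), so does $\theta$, while $\pi$ changes by $O(\rho^9)$. Since initially $|D|\le3\rho^5$, the iterate enters the lock with

$$0\le s=o(1),\qquad r=(1+o(1))\rho,\qquad D=-\Theta(\rho^4).$$

**(b) Equations in the lock.** Subtract $\tau$ from $\psi$, so that $\psi=O(\rho^9)$ and $J=\sqrt2+o(1)$. Put $\sigma=D/r^5$ and

$$B=2\sigma\chi'(s)+(J-\sigma)\chi'(s-2)-\sigma\chi'(s-3).$$

While $r\asymp\rho$ and $|D|\le\rho^2$, differentiation gives

$$\partial_r\Phi=O(r^{56}),\qquad-r^{-60}\partial_\psi\Phi=\tfrac{\sqrt2}8+o(1)-r^{-9}B\cos\psi.$$

Eq (6) then yields

$$\Delta\log r=O(\nu\rho^{-3}),\qquad\Delta D=r^{55}\beta(s)+O(\nu\rho^{-1})=O(\nu\rho^{-3}),$$

$$\Delta s=\nu r^{-9}\big(\tfrac{\sqrt2}8+o(1)-r^{-9}B\cos^2\psi\big).$$

For a time $\rho^6$ after entry, these estimates preserve $r=(1+o(1))\rho$ and $|D|\le\rho^2$ as long as the iterate is in the lock. We will see that it leaves sooner. We use three consequences:

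- Each step changes $s$ by $o(1)$ and $D$ by $O(\rho^{55})$.
- If $B\le0$, then $s$ increases at rate at least $\rho^{-9}/6$.
- If $1\le s\le3$, then $\beta\ge1$, so $D$ increases at rate $\Theta(\rho^{-3})$.

**(c) Entering.** On $[0,2]$ we have $B\le0$ while $D<0$. So $s$ reaches $2$ in time $O(\rho^9)$, during which $D$ changes by only $O(\rho^6)$ and stays negative. On $[1,2]$ we have $B=0$ for every $D$. Since steps are small, $s$ cannot return below $1$ during this passage.

**(d) Rising.** Until $s$ exceeds $3$, $D$ increases at rate $\Theta(\rho^{-3})$. Once $D\ge2\rho^5$, we have $\sigma>J$ and hence $B\le0$ on $[1,3]$. Then $s$ exceeds $3$ within a further time $O(\rho^9)$. This phase therefore ends within time $O(\rho^7)$, with $D\le(2+o(1))\rho^5$.

While $D\le\rho^5$, on the other hand, $B$ is bounded below by a positive constant on $[2.4,2.6]$. There $\Delta s<0$, so this interval cannot be crossed. Hence $D>\rho^5$ when $s$ first exceeds $3$.

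**(e) Leaving.** On $[3,4]$ we have $B\le0$ while $D>0$. So $s$ exceeds $4$ in time $O(\rho^9)$, during which $D$ changes by $O(\rho^6)$ and stays positive. At that moment $s=4+o(1)$ and $0<D\le3r^5$.

The total time in the lock is $O(\rho^7)$, so $\log r$ changes there by $O(\rho^4)$. By Eq (6), the increments of $\theta+\psi r^2/(1+r^2)$ in the lock are $O(\nu\rho^8)$, so $\theta$ changes there by $O(\rho^{11})$. Both changes are negligible against the decreases $\Theta(\rho^2)$ found in (a). In particular $r<\rho$ at exit, and the exit index is ready. □
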